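# Kendall's τ and Spearman's ρ under Total Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kendall's $\tau$ and Spearman's $\rho$ are averages of two-sample Gini indices. If the copula is totally positive of order 2, these Gini indices come from auto-calibrated forecasts, and a convex order argument gives the sharp bound $\rho\ge 1-(1-\tau)^{3/2}$. We prove that order 3 suffices for all inequalities conjectured by Hutchinson and Lai, and that order 2 does not. We then determine the exact $\tau$-$\rho$ region of the totally positive copulas. It is also the closure of the region of the Archimedean copulas with completely monotone generator.

## 1 Introduction

It is a classical question how far the value of Kendall's $\tau$ restricts the value of Spearman's $\rho$; see Daniels [2] and Durbin–Stuart [3]. Schreyer et al. [21] found the exact region of attainable pairs $(\tau,\rho)$ over all copulas, and they raised the same problem for subclasses such as the Archimedean copulas. For two variables that are stochastically increasing in each other, we have $\rho\ge\tau\ge0$ by Capéraà–Genest [1], and Hutchinson–Lai [7] conjectured

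$$-1+\sqrt{1+3\tau}\;\le\;\rho\;\le\;\min\left\{\tfrac32\tau,\;2\tau-\tau^2\right\}.\tag{1.1}$$

In this generality the conjecture is false; see Nelsen [18] for the bound $3\tau/2$ and Munroe et al. [17] for the lower bound. Extreme value copulas are studied in Hürlimann [6] and Mroz–Trutschnig [16], and lower semilinear copulas in Fuchs et al. [5]. Fredricks–Nelsen [4] show that $\rho/\tau\to3/2$ along smooth one-parameter families approaching independence.

These results leave open the region of the totally positive copulas. This class contains the Gaussian, Clayton, Gumbel, Frank and Joe copulas with positive dependence. To our knowledge, $\rho\ge\tau$ has been the best lower bound for the class, and (1.1) has been undecided on it.

Our use of Gini indices is motivated by Wüthrich [23]. The Gini index is a rank-based score, but under auto-calibration it becomes a Gini mean difference. It can then be compared in convex order, one independent argument at a time. We consider Gini indices between the conditional distributions of a copula. Writing $\mathrm{TP}_r$ for total positivity of order $r$, we obtain the following.

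* Under $\mathrm{TP}_2$ we have $1-(1-\tau)^{3/2}\le\rho\le(1+\tau)^{3/2}-1$, and the lower bound is attained for every $\tau\in[0,1]$; see Theorem 4.3, below.
* Under $\mathrm{TP}_3$ all inequalities in (1.1) hold; see Theorem 5.2. The order 3 cannot be lowered.
* Under $\mathrm{TP}_\infty$ the exact region is $1-(1-\tau)^{3/2}\le\rho\le\Psi(\tau)$, with the explicit function $\Psi$ of (5.1); see Theorem 5.4.

**Organization.** Section 2 defines the copula classes and reduces the problem to finite tables. Section 3 expresses $\tau$ and $\rho$ through Gini indices. Section 4 links $\mathrm{TP}_2$ to auto-calibration and derives the lower boundary. Section 5 derives the upper boundary and the exact region, and Section 6 concludes.

## 2 Rank correlations and total positivity

Let $(X,Y)$ have a copula $C$ as its distribution function, and let $(X',Y')$ be an independent copy. The two rank correlations are

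$$\tau=\mathbb E\left[\operatorname{sgn}(X-X')\operatorname{sgn}(Y-Y')\right],\qquad \rho=3\,\mathbb E\left[(2X-1)(2Y-1)\right].$$

For $r\in\{2,3,\dots,\infty\}$, a matrix is called $\mathrm{TP}_r$ if all its minors of order at most $r$ are non-negative. A copula is called $\mathrm{TP}_r$ if the matrix $(\mathbb P[X\in I_i,Y\in J_j])_{i,j}$ is $\mathrm{TP}_r$ for all partitions $I_1<\dots<I_n$ and $J_1<\dots<J_m$ of $[0,1]$ into intervals. For $r=\infty$ we say *totally positive*. Our object of study is

$$\Omega_r=\left\{(\tau(C),\rho(C)):\ C\text{ is a }\mathrm{TP}_r\text{ copula}\right\},\qquad \Omega_\infty\subset\Omega_3\subset\Omega_2.$$

A *table* is a non-negative matrix $P=(p_{ij})\in\mathbb R^{n\times m}$ with total sum 1 and without zero rows or columns. Choose the lengths of $I_i$ and $J_j$ as its row and column sums, and spread the mass $p_{ij}$ uniformly over $I_i\times J_j$. This gives the checkerboard copula $C_P$. By $\tau$ and $\rho$ of a table we mean those of $C_P$.

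**Remarks 2.1**

* Assume $C$ has a density $c$ such that $(c(x_i,y_j))_{i,j}$ is $\mathrm{TP}_r$ for all increasing sequences $(x_i)$ and $(y_j)$. Then $C$ is $\mathrm{TP}_r$, because minors of cell probabilities are integrals of minors of $c$. In particular, $C_P$ is $\mathrm{TP}_r$ if $P$ is. The case $r=2$ is the positive likelihood ratio dependence of Lehmann [11].
* The copulas form a compact set under uniform convergence, and $\tau$, $\rho$ and cell probabilities are continuous on it; see [18, 21]. Hence $\Omega_r$ is compact.
* Every copula is the uniform limit of the checkerboard copulas of its tables on the equidistant $n\times n$ grids. Therefore, $\Omega_r$ is the closure of the pairs $(\tau,\rho)$ of the square $\mathrm{TP}_r$ tables, and it suffices to prove our bounds for tables.

**Example 2.2 (Gaussian and frailty copulas)** We have $\det(e^{s_it_j})_{i,j}>0$ for strictly increasing $(s_i)$ and $(t_j)$; see Karlin [8]. Thus, Gaussian copulas with non-negative correlation are totally positive.

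Next, let $\psi(t)=\mathbb E[e^{-t\Theta}]$ for a random variable $\Theta>0$. The Archimedean copula $\psi(\psi^{-1}(x)+\psi^{-1}(y))$ is called a *frailty copula*. These $\psi$ are the completely monotone generators, i.e., the ones that generate a copula in every dimension; see Kimberling [9]. The frailty copula is the law of $(\psi(E_1/\Theta),\psi(E_2/\Theta))$, where $E_1,E_2$ are standard exponential and $E_1,E_2,\Theta$ are independent; see Marshall–Olkin [15].

The pair $(E_1/\Theta,E_2/\Theta)$ has density $\mathbb E[\Theta^2e^{-\Theta s}e^{-\Theta t}]$. With i.i.d. copies $\Theta_l$ of $\Theta$, its minors of order $r$ are

$$\frac1{r!}\,\mathbb E\left[\Theta_1^2\cdots\Theta_r^2\,\det\left(e^{-\Theta_ls_i}\right)_{l,i}\det\left(e^{-\Theta_lt_j}\right)_{l,j}\right]\ge0,$$

since the two determinants have the same sign. The decreasing map $\psi$ reverses the order of both rows and columns, which leaves minors unchanged. So all frailty copulas are totally positive. This covers the Clayton, Gumbel, Frank, Joe and Ali–Mikhail–Haq families in their ranges of positive dependence. ■

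## 3 Rank correlations as averages of Gini indices

Fix a table $P$ with row sums $w_i$, and set $q_{ij}=p_{ij}/w_i$. Let $Y_i$ have the conditional law of $Y$, given $X\in I_i$, under $C_P$.

For $i\le k$, consider the binary classification problem with a fair label $L\in\{0,1\}$ and a score $Z$. The score is distributed as $Y_i$ if $L=0$, and as $Y_k$ if $L=1$. Its *Gini index* (accuracy ratio) is $2\,\mathrm{AUC}-1$, that is,

$$G(i,k)=\mathbb E\left[\operatorname{sgn}(Y_k'-Y_i)\right]=\sum_{j<l}\left(q_{ij}q_{kl}-q_{il}q_{kj}\right)\in[-1,1].\tag{3.1}$$

Here $Y_k'$ is a copy of $Y_k$ that is independent of $Y_i$. Draws from the same interval $J_j$ contribute zero by symmetry. We set $G(k,i)=G(i,k)$, and note that $G(i,i)=0$.

Let $N_1\le N_2\le N_3$ be the order statistics of three independent row indices with law $(w_i)_i$.

**Lemma 3.1** *For every table,*

$$\tau=\sum_{i,k}w_iw_k\,G(i,k)\qquad\text{and}\qquad\rho=\mathbb E\left[G(N_1,N_3)\right].$$

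**Proof.** Set $g(x,x')=G(i,k)$ for $x\in I_i$ and $x'\in I_k$. Given $(X,X')=(x,x')$, the mean of $\operatorname{sgn}(Y-Y')$ is $\operatorname{sgn}(x-x')g(x,x')$. This gives the formula for $\tau$. Since $\rho=3\,\mathbb E[(2X-1)\operatorname{sgn}(Y-Y')]$, symmetrization in $(x,x')$ gives

$$\rho=3\int_0^1\!\!\int_0^1(2x-1)\operatorname{sgn}(x-x')\,g(x,x')\,dx\,dx'=\iint_{x<x'}6(x'-x)\,g(x,x')\,dx\,dx'.$$

The weight $6(x'-x)$ is the joint density of the minimum and the maximum of three independent uniform variables. □

This view of $\rho$ as a distance-weighted count of inversions goes back to Durbin–Stuart [3]. Next, let $e_r(P)$ be the sum of all minors of $P$ of order $r$, not only the principal ones. We set $e_0(P)=1$, and we have $e_1(P)=1$.

**Lemma 3.2** *For every table, $\tau=2e_2(P)$ and $3\tau-2\rho=6e_3(P)$. If $\sum_re_r(P)z^r=\prod_i(1+a_iz)$, then $\sum_ia_i=1$ and*

$$\tau=1-\sum_ia_i^2,\qquad\rho=1-\sum_ia_i^3.\tag{3.2}$$

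*In particular, (3.2) holds for the diagonal table with entries $a_i$.*

**Proof.** The first identity follows from (3.1) and Lemma 3.1. The same lemma gives

$$3\tau-2\rho=\mathbb E\left[G(N_1,N_2)+G(N_2,N_3)-G(N_1,N_3)\right].$$

The number $\operatorname{sgn}(j_2-j_1)+\operatorname{sgn}(j_3-j_2)-\operatorname{sgn}(j_3-j_1)$ is zero if two of its arguments agree. Otherwise it is the sign of the permutation that sorts them. Draw $j_1,j_2,j_3$ independently from the rows $i_1\le i_2\le i_3$ of $(q_{ij})$. Taking expectations shows that $G(i_1,i_2)+G(i_2,i_3)-G(i_1,i_3)$ is the sum of the minors of order 3 of these rows.

This sum vanishes if two row indices agree, and a triple $i_1<i_2<i_3$ has probability $6w_{i_1}w_{i_2}w_{i_3}$. This proves the second identity. Finally, Newton's identities give $\sum_i a_i^2=1-2e_2(P)$ and $\sum_i a_i^3=1-3e_2(P)+3e_3(P)$, which is (3.2). □

## 4 Auto-calibration and the lower boundary

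In the classification problem for the rows $i\le k$, the regression function $\mu_{ik}(Z)=\mathbb E[L\,|\,Z]$ takes the value $q_{kj}/(q_{ij}+q_{kj})$ on $J_j$. We ignore intervals of probability zero. This forecast is *auto-calibrated*, meaning that $\mathbb E[L\,|\,\mu_{ik}(Z)]=\mu_{ik}(Z)$.

The next statement says that $\mathrm{TP}_2$ holds exactly when ranking by $Z$ is compatible with ranking by this forecast. The identity in (iii) is the binary case of Corollary 4.4 in Wüthrich [23].

**Proposition 4.1** *The following are equivalent:*

*(i) The table $P$ is $\mathrm{TP}_2$.*

*(ii) The function $\mu_{ik}$ is non-decreasing for all $i\le k$.*

*(iii) For all $i\le k$ we have $G(i,k)=2\,\mathbb E\,|\mu_{ik}(Z)-\mu_{ik}(Z')|$, where $Z'$ is an independent copy of $Z$.*

**Proof.** Let $\nu_j=(q_{ij}+q_{kj})/2$, and let $\mu_j$ be the value of $\mu_{ik}$ on $J_j$. Then

$$q_{ij}q_{kl}-q_{il}q_{kj}=4\nu_j\nu_l(\mu_l-\mu_j).$$

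So (i) and (ii) are equivalent. The left-hand side in (iii) is the sum of these terms over $j<l$, and the right-hand side is the sum of their absolute values. □

Total positivity of order 2 ties together the three Gini indices of three rows. The proof resembles the convex order argument of Theorem 4.5 in [23].

**Lemma 4.2** *Let $P$ be a $\mathrm{TP}_2$ table, let $i_1\le i_2\le i_3$, and write $G_{st}=G(i_s,i_t)$. Then*

$$1-G_{13}\le(1-G_{12})(1-G_{23})\qquad\text{and}\qquad1+G_{13}\le(1+G_{12})(1+G_{23}).$$

**Proof.** We may assume that $P$ has positive entries. Indeed, $H_\varepsilon=(\varepsilon^{|j-l|})_{j,l}$ is $\mathrm{TP}_2$ for $\varepsilon\in(0,1)$. So $PH_\varepsilon$ is positive, and it is $\mathrm{TP}_2$ by the Cauchy–Binet formula. After normalization it converges to $P$ as $\varepsilon\to0$, and (3.1) is continuous in $P$.

Let $F$ be the distribution function of $Y_{i_2}$, which is continuous and strictly increasing on $[0,1]$. Choose independent $W_1,W_2,W_3$, with $W_s$ distributed as $F(Y_{i_s})$. Then $W_2$ is uniform, and $1-G_{st}=2\,\mathbb P[W_s>W_t]$ for $s<t$.

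At the point $F(y)$, the densities of $W_1$ and $W_3$ are

$$\frac{1-\mu_{i_1i_2}(y)}{\mu_{i_1i_2}(y)}\qquad\text{and}\qquad\frac{\mu_{i_2i_3}(y)}{1-\mu_{i_2i_3}(y)}.$$

By Proposition 4.1, the first is non-increasing and the second is non-decreasing. A non-increasing density on $[0,1]$ is a mixture of uniform densities on intervals $[0,a]$ (Khintchine's representation). Hence we can write $W_1=AU$ and $W_3=1-BU'$ in distribution, with independent $A,B\in(0,1]$ and uniform $U,U'$. This gives

$$1-G_{12}=\mathbb E[A],\qquad1-G_{23}=\mathbb E[B],\qquad1-G_{13}=\mathbb E[\phi(A,B)],$$

where

$$\phi(a,b)=2\,\mathbb P[aU+bU'>1]=\frac{(a+b-1)_+^2}{ab},$$

with $\phi(a,b)=0$ for $ab=0$.

The function $\phi$ is convex in each argument on $[0,1]$. To see this, put $c=1-b$. The function $a\mapsto(a-c)_+^2/a$ is zero up to $c$. Beyond $c$ it equals $a-2c+c^2/a$, which is convex and increasing.

In convex order, $A$ lies between the constant $\mathbb E[A]$ and the Bernoulli variable with this mean, and the same holds for $B$. By independence we may compare first in $A$, given $B$, and then in $B$. Since $\phi(1,1)=1$, we obtain

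$$\phi\left(\mathbb E[A],\mathbb E[B]\right)\;\le\;1-G_{13}\;\le\;\mathbb E[A]\,\mathbb E[B].\tag{4.1}$$

The upper bound is the first claim. For the second claim, set $\sigma=1-G_{12}-G_{23}$ and $\gamma=G_{12}G_{23}\ge0$. We need $1-G_{13}\ge\sigma-\gamma$. This is clear for $\sigma\le0$. For $\sigma>0$, the lower bound in (4.1) equals $\sigma^2/(\sigma+\gamma)\ge\sigma-\gamma$. □

**Theorem 4.3** *Every $\mathrm{TP}_2$ copula satisfies $\tau\ge0$ and*

$$1-(1-\tau)^{3/2}\;\le\;\rho\;\le\;(1+\tau)^{3/2}-1.\tag{4.2}$$

*For every $\tau\in[0,1]$, the lower bound is attained by a totally positive copula. Thus, it is the exact lower boundary of $\Omega_r$ for all $r\ge2$.*

**Proof.** Consider a $\mathrm{TP}_2$ table. Lemma 3.2 gives $\tau\ge0$. Fix a sign and set $K=1\pm G\ge0$. Multiplying the corresponding inequality of Lemma 4.2 by $K(i_1,i_3)$ and taking square roots gives

$$K(i_1,i_3)\le\sqrt{K(i_1,i_2)\,K(i_2,i_3)\,K(i_1,i_3)}.$$

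The right-hand side is symmetric in the three indices. Set $\bar K(i)=\sum_lw_lK(i,l)$. Lemma 3.1 and two applications of the Cauchy–Schwarz inequality, as in Loomis–Whitney [14], give

$$\begin{aligned}
1\pm\rho&\le\sum_{i,k,l}w_iw_kw_l\sqrt{K(i,k)K(k,l)K(i,l)}\le\sum_{i,k}w_iw_k\sqrt{K(i,k)}\sqrt{\bar K(i)\bar K(k)}\\
&\le\Big(\sum_{i,k}w_iw_kK(i,k)\Big)^{1/2}\sum_iw_i\bar K(i)=(1\pm\tau)^{3/2}.
\end{aligned}$$

By Remarks 2.1, this proves (4.2).

Now take the diagonal table with one entry $a\in(0,1)$ and $N$ entries $(1-a)/N$. By (3.2), its pair $(\tau,\rho)$ tends to $(1-a^2,1-a^3)$ as $N\to\infty$. The closed set $\Omega_\infty$ therefore contains these points for all $a\in[0,1]$. □

**Corollary 4.4** *Every $\mathrm{TP}_2$ copula satisfies the lower bound in (1.1), strictly if $0<\tau<1$. Moreover,*

$$-\tfrac34\,\tau^2\;\le\;3\tau-2\rho\;\le\;\tau^2.\tag{4.3}$$

**Proof.** With $v=\sqrt{1-\tau}$ we have $\rho\ge1-v^3$. Hence

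$$(1+\rho)^2-(1+3\tau)\ge v^2(1-v)^2(v^2+2v+3),\qquad3\tau-2\rho\le(1-v)^2(1+2v)\le\tau^2.$$

With $v=\sqrt{1+\tau}\ge1$ we have $\rho\le v^3-1$. Hence $2\rho-3\tau\le(v-1)^2(2v+1)\le\frac34(v^2-1)^2$. □

Formula (4.3) makes the limit $\rho/\tau\to3/2$ of Fredricks–Nelsen [4] uniform over all $\mathrm{TP}_2$ copulas, without any smoothness assumption. The comonotonic copula attains the upper bound. The next example shows that the constant $3/4$ is optimal, too.

**Example 4.5 (the bound $3\tau/2$ fails under $\mathrm{TP}_2$)** Choose $0<s_1<\dots<s_N<1$ and weights $\lambda_{lm}>0$, $1\le l,m\le N$, with sum 1. Define

$$C(x,y)=xy+\varepsilon\sum_{l,m}\lambda_{lm}T_l(x)T_m(y),\qquad T_l(x)=\min\left\{\frac x{s_l},\frac{1-x}{1-s_l}\right\}.$$

The density is constant on the cells of the grid $(s_l,s_m)$, and it is positive for small $\varepsilon>0$. The minor of the four cells around $(s_l,s_m)$ is

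$$\frac{\varepsilon\lambda_{lm}}{s_l(1-s_l)s_m(1-s_m)}+O(\varepsilon^2).$$

A positive matrix with non-negative adjacent minors of order 2 is $\mathrm{TP}_2$. So $C$ is a $\mathrm{TP}_2$ copula for small $\varepsilon>0$.

The numbers $\chi_{ll'}=2\int_0^1T_l\,dT_{l'}$ are antisymmetric, and $\chi_{ll'}=(s_{l'}-s_l)/(s_{l'}(1-s_l))$ for $l<l'$. The standard formulas $\rho=12\iint C-3$ and $\tau=1-4\iint\partial_xC\,\partial_yC$, see [18], give

$$\rho=3\varepsilon,\qquad\tau=2\varepsilon+\kappa\varepsilon^2,\qquad\kappa=\sum_{l,m,l',m'}\lambda_{lm}\lambda_{l'm'}\chi_{ll'}\chi_{mm'}.$$

Thus, $(3\tau-2\rho)/\tau^2\to3\kappa/4$ as $\varepsilon\to0$.

Take $s_l=\eta^{N+1-l}$ with $\eta\to0$, so that $\chi_{ll'}\to\operatorname{sgn}(l'-l)$. Let $\lambda$ approach the uniform law on $\{l+m=N+1\}$. Then $\kappa\to-(1-1/N)$, and $N$ is arbitrary. Hence the constant $3/4$ in (4.3) cannot be reduced. In particular, $\rho>3\tau/2$ occurs under $\mathrm{TP}_2$. ■

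## 5 The upper boundary and the exact region

Let $\mathcal R$ be the closure of the set of points $(1-\sum_ia_i^2,\,1-\sum_ia_i^3)$, where $a$ runs over all finite probability vectors. The diagonal tables show that $\mathcal R\subset\Omega_\infty$.

Set $\Psi(1)=1$. For an integer $n\ge2$ and $1-\frac1{n-1}\le\tau\le1-\frac1n$, set

$$\Psi(\tau)=1-\frac1{n^2}-\frac3n\left(1-\frac1n-\tau\right)+\frac{n-2}{\sqrt{n(n-1)}}\left(1-\frac1n-\tau\right)^{3/2}.\tag{5.1}$$

The function $\Psi$ is continuous on $[0,1]$, and it equals $3\tau/2$ on $[0,1/2]$. It passes through the points $(1-1/n,\,1-1/n^2)$, $n\ge1$, and it is convex between consecutive ones.

**Lemma 5.1** *We have $\mathcal R=\{(\tau,\rho):\ 0\le\tau\le1,\ 1-(1-\tau)^{3/2}\le\rho\le\Psi(\tau)\}$.*

**Proof.** The lower bound is $\sum_ia_i^3\le(\sum_ia_i^2)^{3/2}$.

For the upper bound we use Lemma 4.2 of Schreyer et al. [21]. It concerns probability vectors of a fixed length, at least 3, with a fixed value of the second elementary symmetric polynomial. It states that every non-increasing minimizer of the third elementary symmetric polynomial has the form $a_1=\dots=a_{n-1}\ge a_n$ for some $n$, followed by zeros. By Newton's identities, these vectors minimize $\sum_ia_i^3$ for given $\sum_ia_i^2$.

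Write such a vector, with $n\ge2$, as $a_1=\dots=a_{n-1}=1/n+d$ and $a_n=1/n-(n-1)d$, where $0\le d\le1/(n(n-1))$. Then

$$\sum_ia_i^2=\frac1n+n(n-1)d^2,\qquad\sum_ia_i^3=\frac1{n^2}+3(n-1)d^2-n(n-1)(n-2)d^3.$$

Eliminating $d$ gives $\rho=\Psi(\tau)$. This proves the inclusion "$\subset$".

Conversely, non-negative vectors with sum less than 1 also give points of $\mathcal R$, because the missing mass can be split into many small parts. Fix $\tau<1$, let $a$ be the extremal vector above, and define for $t\in[0,1]$

$$a(t)=\Big(\big(1-\tau-t^2\textstyle\sum_{i\ge2}a_i^2\big)^{1/2},\ ta_2,\ \dots,\ ta_n\Big).$$

The sum of squares of $a(t)$ is $1-\tau$. The sum of its entries has derivative $\sum_{i\ge2}a_i(1-ta_i/a_1(t))\ge0$, so it is at most 1. The sum of cubes moves continuously from $(1-\tau)^{3/2}$ to $1-\Psi(\tau)$. The point $(1,1)$ belongs to $\mathcal R$ by closedness. □

**Theorem 5.2** *The set $\Omega_3$ is contained in the convex hull of $\mathcal R$. Every $\mathrm{TP}_3$ copula satisfies all the Hutchinson–Lai inequalities (1.1).*

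**Proof.** Let $P$ be a $\mathrm{TP}_3$ table with $n$ rows, and set $K=1-G$. We construct a random partition of $\{1,\dots,n\}$ into intervals such that $i$ and $k$ share an interval with probability $K(i,k)$.

Put $K(s,t)=0$ if $s=0$ or $t=n+1$. For $1\le s\le t\le n$ define

$$\pi(s,t)=K(s,t)-K(s-1,t)-K(s,t+1)+K(s-1,t+1).$$

We first show $\pi\ge0$. Since $0\le K\le1$, Lemma 4.2 implies that $K(s,t)$ does not increase when the interval $[s,t]$ grows. This settles the cases $s=1$ and $t=n$.

For the remaining cases, put $F_i(j)=\sum_{l\le j}q_{il}$ and $z_{ij}=(F_i(j-1),F_i(j))\in\mathbb R^2$. Formula (3.1) reads $G(i,k)=\sum_j\det(z_{ij},z_{kj})$ for $i\le k$. With $d_{ij}=z_{ij}-z_{i+1,j}$, bilinearity gives

$$\pi(s,t)=\sum_j\det(d_{s-1,j},\,d_{tj}),\qquad2\le s\le t\le n-1.\tag{5.2}$$

Fix $j$. Merging adjacent columns preserves $\mathrm{TP}_3$. The minors of order 2 of the matrix with rows $(F_i(j),1-F_i(j))$ show that $F_i(j)$ is non-increasing in $i$. The same holds for $F_i(j-1)$, so all $d_{ij}$ lie in the closed first quadrant.

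Let $d_{ij}$ and $d_{kj}$, $i<k$, be non-zero, with only zero vectors between them. Consider the matrix with rows $(F_l(j-1),\,q_{lj},\,1-F_l(j))$, $l\in\{i,i+1,k+1\}$. Its determinant is non-negative and equals $\det(d_{ij},d_{kj})$. Hence the polar angles of the non-zero vectors $d_{ij}$ lie in $[0,\pi/2]$ and are non-decreasing in $i$. So every term in (5.2) is non-negative.

Telescoping gives $K(i,k)=\sum_{s\le i,\,t\ge k}\pi(s,t)$ for $i\le k$. Since $K(i,i)=1$, we have $\sum_t\pi(1,t)=1$ and, for $i<n$,

$$\sum_{s\le i}\pi(s,i)=G(i,i+1)=\sum_{t>i}\pi(i+1,t).$$

Choose the first interval to be $[1,t]$ with probability $\pi(1,t)$. When an interval ends at $i<n$, choose the next one to be $[i+1,t]$ with probability $\pi(i+1,t)/G(i,i+1)$. By induction on $s$, the interval $[s,t]$ is chosen with probability $\pi(s,t)$; in particular, an endpoint with $G(i,i+1)=0$ is never reached. This is the required partition.

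Let $a_1,a_2,\dots$ be the $w$-masses of its intervals. Three indices share an interval if and only if the smallest and the largest do. Lemma 3.1 therefore gives

$$1-\tau=\mathbb E\Big[\sum_la_l^2\Big],\qquad1-\rho=\mathbb E\Big[\sum_la_l^3\Big].$$

The convex hull of the compact set $\mathcal R$ is closed, so the first claim follows from Remarks 2.1.

On $\mathcal R$ we have $\rho\le3\tau/2$, by Lemma 3.2 for diagonal tables. We also have $\rho\le2\tau-\tau^2$, because $(\sum_l a_l^2)^2\le\sum_l a_l\sum_l a_l^3$. Both inequalities define convex sets, so they hold on $\Omega_3$. The lower bound in (1.1) is Corollary 4.4. □

Under $\mathrm{TP}_\infty$ we can remove the convex hull. The tool is the following proposition, which is a consequence of Purbhoo's [19] theorem on total non-negativity and stable polynomials. We include a direct proof; its induction step is a special case of an argument of Lieb–Sokal [12].

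We use two classical facts; see Whitney [22] and Loewner [13].

* Every square $\mathrm{TP}_\infty$ matrix is a limit of invertible $\mathrm{TP}_\infty$ matrices.
* Every invertible $\mathrm{TP}_\infty$ matrix is a product of positive diagonal matrices and of matrices $\mathrm{Id}+tE_{jk}$, where $t\ge0$, $|j-k|=1$ and $E_{jk}$ is a matrix unit.

**Proposition 5.3** *For every invertible $\mathrm{TP}_\infty$ matrix $P$ there are $a_i\ge0$ such that $\sum_re_r(P)z^r=\prod_i(1+a_iz)$.*

**Proof.** Let $\mathbb H$ be the open upper half-plane. We show that

$$f_P(z_1,\dots,z_n)=\sum_{|S|=|T|}\det(P_{S,T})\prod_{j\in T}z_j$$

has no zero in $\mathbb H^n$. The sum runs over sets $S$ of rows and $T$ of columns, and the empty determinant is 1.

The claim holds for the identity matrix, where $f_P=\prod_j(1+z_j)$. It is preserved under right multiplication by a positive diagonal matrix, which only rescales the variables.

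Now let $\widetilde P=P(\mathrm{Id}+tE_{jk})$, which adds $t$ times column $j$ to the adjacent column $k$. Only minors with $k\in T$ and $j\notin T$ change. They increase by $t$ times the minor with $k$ replaced by $j$. Fix all variables other than $z_j,z_k$ in $\mathbb H$. For some complex numbers $c_0,\dots,c_3$ we then have

$$f_P=c_0+c_1z_j+c_2z_k+c_3z_jz_k,\qquad f_{\widetilde P}=f_P+tc_1z_k.$$

If $c_1=0$, nothing is to be shown. Otherwise substitute $u=-1/z_k$, which maps $\mathbb H$ onto itself. For some $\alpha,\beta,\gamma\in\mathbb C$,

$$\frac{uf_P}{c_1}=(z_j+\alpha)(u+\beta)-\gamma,\qquad\frac{uf_{\widetilde P}}{c_1}=(z_j+\alpha)(u+\beta)-\gamma-t.$$

By assumption, the first expression has no zero in $\mathbb H^2$. So its zero $u=-\beta+\gamma/(z_j+\alpha)$ stays outside $\mathbb H$ as $z_j\to\infty$ within $\mathbb H$. This gives $\operatorname{Im}\beta\ge0$.

For $u\in\mathbb H$ we thus have $u+\beta\in\mathbb H$, and the second expression vanishes only at

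$$z_j=\Big(-\alpha+\frac\gamma{u+\beta}\Big)+\frac t{u+\beta}.$$

The bracket is the zero of the first expression, so its imaginary part is non-positive. The same is true of $t/(u+\beta)$. Hence $z_j\notin\mathbb H$, which completes the induction over the factors of $P$.

It follows that the real polynomial $f_P(z,\dots,z)=\sum_re_r(P)z^r$ has only real zeros. They are negative, because the coefficients are non-negative and $e_0(P)=1$. □

**Theorem 5.4** *The exact $\tau$-$\rho$ region of the totally positive copulas is*

$$\Omega_\infty=\left\{(\tau,\rho):\ 0\le\tau\le1,\quad1-(1-\tau)^{3/2}\le\rho\le\Psi(\tau)\right\}.$$

*This set is also the closure of the $\tau$-$\rho$ region of the frailty copulas.*

**Proof.** By Proposition 5.3 and Lemma 3.2, every invertible $\mathrm{TP}_\infty$ table has $(\tau,\rho)\in\mathcal R$. These tables are dense in the square $\mathrm{TP}_\infty$ tables, and $\tau$ and $\rho$ are polynomials in the entries. Remarks 2.1 give $\Omega_\infty\subset\mathcal R$. The reverse inclusion was noted above, so Lemma 5.1 proves the first claim.

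Frailty copulas are totally positive by Example 2.2. It remains to approximate the point (3.2) for a given finite probability vector $a$. Let $\Theta=M^{-i}$ with probability $a_i$, and take three independent copies of $(E_1/\Theta,E_2/\Theta)$.

As $M\to\infty$, copies with different frailties are ordered in both coordinates by their indices $i$, with probability tending to 1. Among copies with the same frailty, the orders in the two coordinates are independent and uniform. Thus, the joint law of the ranks converges to the one for the diagonal table with entries $a_i$.

Both $\tau$ and $\rho$ are expectations of functions of the ranks of three copies. They do not change when the decreasing map $\psi$ is applied to both coordinates. So they converge to (3.2). □

**Remarks 5.5**

* The sums $e_r(P)$ are Gini indices of higher order. Consider the classification problem with $r$ equally likely rows, and let $\boldsymbol\mu(Z)\in\mathbb R^r$ be the auto-calibrated vector of class probabilities. Under $\mathrm{TP}_r$, the minors of order $r$ of these rows of $(q_{ij})$ add up to $\frac{r^r}{r!}\,\mathbb E\,|\det(\boldsymbol\mu(Z_1),\dots,\boldsymbol\mu(Z_r))|$, for independent copies $Z_l$ of $Z$. This is a volume Gini index in the sense of Koshevoy–Mosler [10], and $r=2$ is Proposition 4.1.
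* Theorems 4.3 and 5.2 determine $\Omega_3$ exactly for $\tau\le1/2$ and for $\tau=1-1/n$. Elsewhere, its upper boundary lies between $\Psi$ and the polygon through the points $(1-1/n,\,1-1/n^2)$. On the piece with index $n$ in (5.1), these two curves differ by at most $4(n-2)/(27n^2(n-1)^2)\le1/243$.
* For $\tau=1/2$, the exact range in Theorem 5.4 is $0.646\ldots\le\rho\le0.75$. The lower bound of Capéraà–Genest [1] is $0.5$, and the conjectured one in (1.1) is $0.581\ldots$.
* Both boundary curves are known from other problems. The curve $1-(1-\tau)^{3/2}$ is the *upper* boundary for lower semilinear copulas; see Fuchs et al. [5]. Up to affine changes of coordinates, $\Psi$ is the boundary for all copulas in [21], and it is the minimal triangle density of Razborov [20].

## 6 Conclusions

Total positivity of order 2 turns the Gini indices between the conditional laws of a copula into Gini indices of auto-calibrated forecasts. A convex order comparison then gives the exact lower boundary $\rho=1-(1-\tau)^{3/2}$. The Hutchinson–Lai inequalities hold in full from order 3 on, and not at order 2. For totally positive copulas we have obtained the exact region, and its boundaries are also the best possible bounds for Archimedean copulas with completely monotone generator.

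We have not determined the upper boundary of $\Omega_2$, nor closed the gap of at most $1/243$ for $\Omega_3$. The region of all bivariate Archimedean copulas, which is the subject of a conjecture in [21], is also not settled here.
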